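# Exact Risk Ratios for Weighted Data Selection at Every Fixed Surplus in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** What are $k$ extra examples worth to a least-squares learner in dimension $d$? Let $F_{\mathrm w}(d,d+k)$ be the worst-case loss ratio of the minimum-norm ERM trained on the best $d+k$ reweighted examples. Zhang (2026) proved a harmonic lower bound $1+\Gamma_{d,k}$ and conjectured that it is exact. We prove this conjecture for every $k$ in all sufficiently large dimensions. If $t$ is the remainder of $d$ modulo $2k$, the value is
$$1+\frac d{4k}-\frac{t(2k-t)}{4k(d+2k-2t)}.$$
We also show that every worst-case dataset is, after whitening, an orthogonal sum of $2k$ simplices. The proof combines a descent in dimension, a stability theorem, and a count in which each departure from the simplex model pays for the error it causes. The dimension threshold is not explicit.

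## 1. Introduction

Hanneke, Moran, Shlimovich and Yehudayoff [3, 4] asked how much is lost when a fixed learner is trained on $n$ well-chosen examples. For weighted linear regression, the worst-case ratio is $d+1$ at $n=d$ and $1$ from $n=2d$ on. Their Question 2 concerns the budgets in between.

Zhang [1] determined the budget $2d-1$ and the cells $(3,4)$, $(4,5)$ and $(4,6)$, and conjectured a formula for all cells. Liu and Wang [2] confirmed it for $n\ge3d/2$ and at $(5,6)$. For a given surplus $k=n-d$, these theorems cover only finitely many dimensions. We cover all but finitely many.

**Contributions.**

- **Exact values.** For every $k\ge1$ and all $d\ge d_0(k)$, we prove $F_{\mathrm w}(d,d+k)=1+\Gamma_{d,k}$. This includes the correction that appears when $2k\nmid d$ (Theorem 2.1).
- **Extremal datasets.** In the same range, only sums of $2k$ simplices with balanced dimensions attain the worst case (Theorem 2.2).

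**Proof architecture.** If some rows can be interpolated cheaply, we interpolate them and lower the dimension. Otherwise the rows concentrate in clusters. In a worst-case dataset, most clusters fall into $2k$ blocks of about equal size.

An exact answer also depends on the few remaining rows. We move a short way toward a predictor that magnifies those rows and show that they too respect the blocks. This bounds the number of relevant clusters by exactly $d+2k$. A random selection then attains the harmonic bound.

**Reading guide.** Results: §2. Tools and descent: §§3–4. Stability: §5. Related work and discussion: §§6–7. Appendices A–C complete the proofs.

## 2. Setting and main results

A dataset $D$ consists of $N$ rows in $\mathbb R^d\times\mathbb R$, with mean squared loss $L_D$ and optimal loss $L_D^\star$. A selection is a convex combination of the losses of at most $n$ rows. The learner returns its minimizer of least norm. We take the infimum of $L_D/L_D^\star$ over these outputs, and $F_{\mathrm w}(d,n)$ is the supremum of the result over $D$. By convention $0/0=1$.

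Let $1/C_{d,s}$ be the minimum of $\sum_j1/r_j$ over partitions of $d$ into $s$ positive integers. It is attained exactly when the parts differ by at most one. Put
$$\Gamma_{d,k}=\max_{k<s\le d}(s-k)C_{d,s}.$$
For $d\ge2k$ with remainder $t$ modulo $2k$, the term $s=2k$ equals
$$\gamma_d:=kC_{d,2k}=\frac d{4k}-\frac{t(2k-t)}{4k(d+2k-2t)}.$$

**Theorem 2.1.** For every $k\ge1$ there is $d_0(k)$ such that, for all $d\ge d_0(k)$,
$$F_{\mathrm w}(d,d+k)=1+\Gamma_{d,k}=1+\gamma_d.$$

Let $(\xi_a,\eta_a)$ be the whitened features and residuals, defined in §3. Call a dataset a *balanced simplex sum* if, after the rows with zero feature are removed:

- all $\eta_a$ are nonzero;
- the distinct vectors $\xi_a/\eta_a$ form $2k$ positive circuits;
- the spans of these circuits are mutually orthogonal, with dimensions differing by at most one.

**Theorem 2.2.** For $d\ge d_0(k)$, every dataset attaining $F_{\mathrm w}(d,d+k)$ has full rank and is a balanced simplex sum.

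## 3. Preliminaries and tools

Fix $k$, and write $s=2k$ and $r=d/s$. We quote three results.

- **(F1)** $F_{\mathrm w}(d,d+k)\ge1+\Gamma_{d,k}$ for $1\le k<d$ [1].
- **(F2)** If the features span $\mathbb R^d$, some $d$ rows with independent features have an interpolant of loss at most $(d+1)L_D^\star$ [5].
- **(F3)** Suppose a selection is strictly convex on the affine space of predictors interpolating $j$ rows with independent features. Adding those rows with weights tending to infinity gives strictly convex selections whose outputs converge to the constrained minimizer [1, penalty lemma].

**Whitening.** Suppose the features span and $L_D^\star>0$. As in [1], choose coordinates $q$ in which the row losses are $(\langle q,\xi_a\rangle-\eta_a)^2$, with
$$\tfrac1N\sum\xi_a\xi_a^\top=I,\qquad\tfrac1N\sum\eta_a\xi_a=0,\qquad\tfrac1N\sum\eta_a^2=1.$$
The loss ratio is $1+|q|^2$. Let $V(D)$ be the infimum of $|q|^2$ over outputs of strictly convex selections with at most $d+k$ rows. The tie rule plays no part in these.

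**Rigid datasets.** For $\sigma>0$ put $M=(1+\sigma)d$. Call $D$ *$\sigma$-rigid* if it has no zero feature and, for $1\le j<d$, every predictor interpolating $j$ rows with independent features has $|q|^2\ge j/M$. Then all $\eta_a\ne0$, and we set
$$\mu_a=\frac{\eta_a^2}N,\qquad u_a=-\frac{\xi_a}{\eta_a\sqrt M},\qquad x=\frac q{\sqrt M},\qquad f_a(x)=1+M\langle x,u_a\rangle.$$
The loss of row $a$ is a positive multiple of $f_a^2$. The ratio is $L(x)=\sum\mu_af_a(x)^2=1+M|x|^2$.

A measure $\lambda$ on the rows is *balanced* if $\sum\lambda_au_a=0$. The measure $\mu$ is a balanced probability measure with $\sum\mu_au_au_a^\top=I/M$. Rigidity gives
$$\operatorname{dist}\bigl(0,\operatorname{aff}\{u_{a_1},\dots,u_{a_j}\}\bigr)^2\le1/j\tag{3.1}$$
for any $j<d$ affinely independent vectors. (If they are linearly dependent, the distance is zero.) In particular $|u_a|\le1$.

Let $P=\{x:f_a(x)\ge0\text{ for all }a\}$. For $x\in P$, the weights $\beta_x(a)=\mu_af_a(x)$ form a probability measure, and $x=\sum\beta_x(a)u_a$. Thus $|x|\le1$.

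**Ears.** For a set $Z$ of rows, let $\bar Z$ be the set of rows whose vectors lie in the span of $Z$. An *ear over $Z$* is a minimal set $E$, disjoint from $\bar Z$, with a positive dependence modulo that span. Its coefficients form a probability measure $\lambda^E$. A *circuit* is an ear over $\emptyset$.

An *ear set* is a union of successive ears, each taken over the union of its predecessors. For $y\in P$ put
$$P_Z(y)=\{x\in P:f_a(x)=f_a(y)\text{ for }a\in Z\}.$$

**Lemma 3.1 (ears).** Let $Z\subseteq Z'$ be ear sets.

1. The restriction of a balanced measure to the complement of $\bar Z$ is a nonnegative combination $\sum\alpha_E\lambda^E$ of ears over $Z$. Each $\sum_a\lambda_a^Ef_a$ is constant on $P_Z(y)$.
2. An ear $E$ over $Z'$ is contained in an ear over $Z$ that lies in $E\cup Z'$. Hence any $i$ ears of an ear set are contained in an ear set with $i$ ears.
3. If $Z$ has at most $k$ ears, every vertex $x$ of $P_Z(y)$ satisfies $M|x|^2\ge V(D)$.

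*Proof.* For (1), decompose the dependence into extreme rays.

By induction, an ear set with $i$ ears has $\operatorname{rank}Z+i$ rows and a strictly positive dependence $c$. For (2), we can therefore complete $\lambda^E$ to a balanced measure on $E\cup Z'$. Decompose it over $Z$. An ear that meets $E$ contains $E$, by minimality. Applying this to the retained ears in order gives the second assertion.

For (3), choose a set $T$ of $d-\operatorname{rank}Z$ rows with $f_a(x)=0$ that completes the span. If $f_a(x)>0$ on $Z$, the objective
$$\sum_{a\in Z}\frac{c_a}{f_a(x)}f_a^2+\sum_{a\in T}f_a^2$$
is strictly convex and stationary at $x$. Otherwise, move $x$ slightly toward the point with $f=1$ on $Z$ and $f=0$ on $T$, and take a limit. ∎

**Mixtures.** A *$Z$-mixture at $y$* is a random vertex of $P_Z(y)$ with mean $y$. Unless stated otherwise, $y=0$.

Any mean-zero random point of $P$ satisfies $\mathbb E\langle x,w\rangle^2\le\mathbb E\sum\beta_x(a)\langle u_a,w\rangle^2=|w|^2/M$. Hence
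$$\operatorname{Var}f_a\le M,\qquad\mathbb E(f_a-f_b)^2\le M|u_a-u_b|^2.\tag{3.2}$$

Call a row *$\rho$-long* if $|u_a|^2\ge1-\rho$.

**Lemma 3.2 (clusters).** Let $\rho\le1/4$. Two $\rho$-long rows satisfy either $|u_a-u_b|\le\rho$ or $\langle u_a,u_b\rangle\le\rho$. The first relation is an equivalence. Each of its classes $K$, called a *$\rho$-cluster*, has $M\mu(K)\le(1-2\rho)^{-2}$.

*Proof.* If $u_a\ne u_b$, their line has distance $h\le1/\sqrt2$ from the origin. Both points lie at distance at least $\sqrt{1-\rho-h^2}\ge1/2$ from the foot of the perpendicular.

If they are on the same side of the foot, their distance is at most $\bigl||u_a|^2-|u_b|^2\bigr|\le\rho$. Otherwise their inner product is at most $2h^2-1+\rho\le\rho$. Transitivity follows from this dichotomy. For the mass bound, test $\sum\mu_au_au_a^\top=I/M$ in the direction of a member of $K$. ∎

Write $u_K$ for a longest vector of $K$, $f_K$ for its function, and $\phi_K=\min_{a\in K}f_a$. The function $\phi_K$ is concave and $\phi_K(0)=1$.

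## 4. Proofs and constructions

**Theorem 4.1 (rigid case; Appendix C).** There are $\sigma>0$ and $d_1$, depending on $k$, with the following property. If $d\ge d_1$ and $D$ is $\sigma$-rigid with $V(D)\ge\gamma_d$, then $V(D)=\gamma_d$ and $D$ is a balanced simplex sum.

**Proof of Theorems 2.1 and 2.2.** Let $H_d=1+\sup_DV(D)$, so that $H_d\le d+1$ by (F2). Put $\alpha=1/(1+\sigma)$ and $\psi(d)=(1+\gamma_d)/d^\alpha$. Since $\gamma_d=d/(4k)+O(1/d)$, we may enlarge $d_1$ so that $\psi$ increases to infinity from $d_1$ on.

Removing the rows with zero feature cannot decrease $V$. If the remaining data are realizable, then $V=0$. So assume there are no zero features.

If $D$ is not rigid, some interpolation space of dimension $m=d-j\ge1$ has optimal ratio below $1+\alpha j/d\le(d/m)^\alpha$. Regression restricted to that space is a full-rank problem in dimension $m$. By (F3),
$$1+V(D)<(d/m)^\alpha H_m.\tag{4.1}$$

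Theorem 4.1 and induction give $H_d\le d^\alpha\max\{d_1,\psi(d)\}$ for $d\ge d_1$. Choose $d_0\ge d_1$ with $\psi(d_0)\ge d_1$. For $d\ge d_0$ and $1\le m\le d$ we obtain
$$H_m\le(m/d)^\alpha(1+\gamma_d).\tag{4.2}$$

Minimum-norm outputs lie in the feature span, so a dataset of rank $m$ is a problem in dimension $m$. Realizable datasets and datasets of rank zero have ratio one. Thus $F_{\mathrm w}(d,d+k)\le1+\gamma_d\le1+\Gamma_{d,k}$, and (F1) gives equality.

A dataset attaining the bound has full rank by (4.2). After its zero features are removed, it is rigid by (4.1). Theorem 4.1 then gives its structure. ∎

## 5. Structural results

If Theorem 4.1 failed, there would be a sequence of counterexamples with $\sigma\to0$ and $d\to\infty$. From now on, fix any sequence of rigid datasets with
$$\sigma\to0,\qquad d\to\infty,\qquad V\ge\gamma_d.$$
Asymptotic notation refers to this sequence, and constants may depend on $k$. An estimate proved for every sequence of choices, along every subsequence, holds uniformly in those choices.

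A family of $\rho$-clusters is *full* if $\rho\to0$ and $M\mu(K)\to1$ uniformly. The next theorem provides a full family whose clusters we call *atoms*.

Fix $\delta=1/(30s)$. For an atom $K$, let $\hat K$ be the $\delta$-cluster containing it. The rows of $\hat K$ are its *members*, and they have *defect* $e_a=|u_a-u_K|\le\delta$. All other rows are *outliers*, with $e_a=1$.

**Theorem 5.1 (stability; Appendix B).** There is a full family of atoms, divided into blocks $\mathcal A_1,\dots,\mathcal A_s$ of sizes $n_j=r+o(d)$, with these properties.

1. Uniformly on $P$, the measure $\beta_x$ has mass $o(1)$ outside the atoms.
2. Uniformly on $P$, $\sum_{K\in\mathcal A_j}\phi_K(x)=r+o(d)$ and $\sum_{K\in\mathcal A_j}\beta_x(K)=1/s+o(1)$.
3. Eventually, $\sum_j(n_j-1)\le d$.
4. There is $c>0$ such that, eventually, every circuit containing members of two blocks has $\sum\lambda_a^Ce_a\ge c$.
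5. For each ordered list of $k$ distinct blocks, one can draw successive random ears, one per block. The law of the next ear $E$ depends only on its block $j$ and the earlier choices. Conditionally on those choices:
   - $E$ contains no member of another block;
   - $\mathbb E\lambda^E\le2s\mu$;
   - $E$ meets each $K\in\mathcal A_j$ with probability $1-o(1)$, uniformly.

Part (3) has no error term, and it is the source of the exact formula.

## 6. Related work

The conjecture, the lower bound, the projective coordinates and the penalty reduction are due to Zhang [1]. That paper also proves the formula for orthogonal circuit blocks, and it records an independent preprint with overlapping results.

The closest method is that of Liu and Wang [2]. In their proof for $(5,6)$, they fix a circuit, take a mean-zero mixture of vertices of the resulting slice, and bound its risk by decomposing $\mu$ into circuits. Our mixtures and inequality (A.2) extend that idea. Lemma 3.1(3) is a several-circuit form of the realization lemmas in [1, 2]. The word "ear" comes from ear decompositions of graphs.

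Borodow [6] studies unweighted selection under a leverage bound. That paper also cites a note by Huang on scalar regression, which we have not seen.

## 7. Discussion

For each surplus $k$, at most finitely many cells of Zhang's conjecture remain. We do not prove the whole conjecture. The compactness argument gives no numerical value of $d_0(k)$, and it does not address $k$ proportional to $d$, where the extremal blocks have bounded dimension. A threshold linear in $k$ is the natural next goal.

## Appendix A. The $2k$ blocks

### A.1 Basic estimates

By Lemma 3.1(3), if $Z$ has at most $k$ ears, every vertex of $P_Z(y)$ satisfies
$$|x|^2\ge k/s^2-o(1).\tag{A.1}$$

Take a $Z$-mixture and an ear $E$ over an ear set contained in $Z$. Let $\mathcal S$ be a family of disjoint sets of rows, each of diameter $o(1)$, and let $n(E)$ count those met by $E$. Since $f_a\le\phi_K+o(d)$ on $K$ and $\sum\lambda_a^Ef_a=1$,
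$$\sum_{a\in\bigcup\mathcal S}\lambda_a^E\,\mathbb Ef_a^2\le\mathbb E\Bigl[\sum_{a\in\bigcup\mathcal S}\lambda_a^Ef_a\cdot\!\!\sum_{K\in\mathcal S:\,K\cap E\ne\emptyset}\!\!\phi_K\Bigr]+o(d)\le n(E)+o(d).\tag{A.2}$$

For distinct clusters $K,K'$ of a full family $\mathcal T$, uniformly on $P$,
$$\langle u_K,u_{K'}\rangle=o(1),\qquad\beta_x(K)=\langle x,u_K\rangle+o(1)=\phi_K(x)/d+o(1).\tag{A.3}$$
The first estimate holds because $K$ already supplies almost all of the second moment in direction $u_K$. The second follows from the definition of $\beta_x$.

Put $p=\sum_K\beta_x(K)u_K$. By (A.3), both $|p|^2$ and $\langle x,p\rangle$ equal $\sum_K\beta_x(K)^2+o(1)$. Therefore
$$|x|^2=\sum_{K\in\mathcal T}\beta_x(K)^2+\Bigl|\sum_{a\notin\bigcup\mathcal T}\beta_x(a)u_a\Bigr|^2+o(1).\tag{A.4}$$

We also use the following fact. If two nonnegative vectors have bounded sums and differ uniformly by $o(1)$, their sums of squares differ by $o(1)$.

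### A.2 One row per cluster

**Lemma A.1.** There are a balanced probability measure $\nu$ and a set $B$ of rows, one in each cluster of a full family, such that $d\nu_b\to1$ uniformly on $B$. Every mean-zero random point of $P$ satisfies
$$\mathbb E|x|^2=d^{-2}\sum_{b\in B}\operatorname{Var}f_b+o(1).$$

*Proof.* Take $\rho=\max\{\sqrt\sigma,1/d\}$. Since $\sum\mu_a(1-|u_a|^2)\le\sigma$, the set $Q$ of rows that are not $\rho$-long has $\mu(Q)\le\rho$. Let $\mathcal T$ consist of the $\rho$-clusters with $M\mu(K)\ge1-\sqrt\rho$.

For a row $a$ in any other cluster $K$, Lemma 3.2 gives
$$\langle x,u_a\rangle\le\beta_x(K)+\beta_x(Q)+\rho\le M\mu(K)\langle x,u_a\rangle+\beta_x(Q)+3\rho.$$
Thus $\langle x,u_a\rangle\le(\beta_x(Q)+3\rho)/\sqrt\rho$. Now
$$\mathbb E|x|^2=\sum_a\mathbb E[\beta_x(a)\langle x,u_a\rangle]=M^{-1}\sum_a\mu_a\operatorname{Var}f_a.$$
The clusters outside $\mathcal T$ contribute at most $4\sqrt\rho$ to this sum, and $Q$ contributes at most $\rho$. By (3.2), the claimed identity holds for any representatives of $\mathcal T$, even after $o(d)$ clusters are discarded.

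It remains to find $\nu$. Partition the rows into the clusters of $\mathcal T$ and singletons. Over balanced measures, maximize
$$\sum_K\sum_{a\in K}\frac{\nu_a^2}{\mu(K)}-\frac\chi\rho,\qquad\text{where}\quad\chi=\sum_K\frac{(\nu(K)-\mu(K))^2}{\mu(K)}.$$
The first term is at most $2+2\chi$. So a maximizer exists, and comparison with $\mu$ gives $\chi=O(\rho)$. Second-order optimality shows that every linear dependence $z$ on its support satisfies
$$\sum_K\sum_{a\in K}\frac{z_a^2}{\mu(K)}\le\frac1\rho\sum_K\frac{z(K)^2}{\mu(K)}.\tag{A.5}$$

Pick a support row $b_K$ in each part that has one. Let $A$ have columns $\sqrt{M\mu(K)}\,u_{b_K}$. The omitted parts have $\mu$-mass at most $\chi$, so $AA^\top-I$ has trace norm $o(d)$. Hence every $w$ in some subspace of codimension $o(d)$ equals $Ac'$ with $|c'|\le2|w|$.

Suppose $n=\Omega(d)$ clusters have a second support row $b'_K$. Let $A'$ have columns $\sqrt{M\mu(K)}(u_{b'_K}-u_{b_K})$, each of norm at most $2\rho$. At least half of its singular values are at most $3\rho$. So there are $c\ne0$ and $c'$ with $A'c=Ac'$ and $|c'|\le6\rho|c|$. For this dependence, (A.5) gives $|c|^2\le36\rho|c|^2$, which is impossible.

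Thus all but $o(d)$ clusters of $\mathcal T$ have a single support row, of weight $(1+o(1))/d$. Discard the other clusters and normalize $\nu$. ∎

Consequently, for every ear set $Z$ with at most $k$ ears, every $Z$-mixture satisfies
$$\sum_{b\in B}\operatorname{Var}f_b\ge kr^2-o(d^2).\tag{A.6}$$

**The greedy bound.** Let $\nu'$ be balanced with mass $m\le1$, and suppose $d\nu'_b\ge1-o(1)$ on $B'\subseteq B$. Extend an ear set greedily, so that the $i$th new ear contains the largest possible number $\theta_id$ of rows of $B'$. Put $\theta_i=0$ if no ear remains.

By Lemma 3.1(2), the $\theta_i$ are nonincreasing. After $l$ steps, decompose $\nu'$ into ears and apply (A.2). Any mixture for the extended set satisfies
$$d^{-2}\sum_{b\in B'}\operatorname{Var}f_b\le\theta_{l+1}(m-\theta_1-\dots-\theta_l)+o(1).\tag{A.7}$$

### A.3 The partition

**Lemma A.2.** Every ear contains at most $r+o(d)$ rows of $B$. Up to $o(d)$ rows, $B$ splits into sets $S_1,\dots,S_s$ of size $r+o(d)$, each contained in a circuit. There are balanced probability measures $\nu^j$ with $r\nu_b^j\to1$ uniformly on $S_j$.

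*Proof.* By (A.6) and (A.7),
$$\frac1{4k}-o(1)\le\theta_{k+1}\Bigl(1-\sum_{i\le k}\theta_i\Bigr)\le\theta_{k+1}(1-k\theta_{k+1}).$$
So $\theta_1,\dots,\theta_{k+1}\to1/s$. This proves the first claim. It also produces a *chain*, meaning $k+1$ successive ears with $r+o(d)$ rows of $B$ each.

Write $\nu=\mathbb E\lambda^C$ for a random circuit $C$. Call a $k$-ear set *tight* if it contains $d/2-o(d)$ rows of $B$. For tight $Z$, put $w_Z(C)=1-\lambda^C(\bar Z)$. Let $m_Z(C)$ be the largest number of rows of $B$ in an ear over $Z$ inside $C$.

Then $\mathbb Ew_Z\le1/2+o(1)$, while (A.2) and (A.6) give $\mathbb E[w_Zm_Z]\ge r/2-o(d)$. Hence
$$\nu(\bar Z)=1/2+o(1),\qquad\mathbb E[w_Z(r-m_Z)]=o(d).\tag{A.8}$$
Note also that $r-m_Z(C)\ge|C\cap B\cap Z|-o(d)$.

Let $D_1,\dots,D_{k+1}$ be the intersections of $B$ with the ears of a chain. Omitting ear $i$ gives a tight set $Z_i$. By (A.8), $\bar Z_i$ agrees with $\bigcup_{l\ne i}D_l$ up to $\nu$-mass $o(1)$. Summing (A.8) over $i\ne l$ yields
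$$\mathbb E\bigl[(1-\lambda^C(D_l))\,|C\cap D_l|\bigr]=o(d).\tag{A.9}$$

With probability $1-o(1)$ we have $\sum_iw_{Z_i}(C)\ge1-o(1)$, and then, by (A.8), $m_{Z_i}(C)=r+o(d)$ for some $i$. So almost every $C$ contains an ear of some chain, and (A.9) holds with $C\cap B$ in place of $D_l$.

For an independent copy $C'$, put $X=|C\cap C'\cap B|$ and $Y=\lambda^{C'}(C\cap B)$. We have shown $\mathbb E[(1-Y)X]=o(d)$ and $\mathbb EY=1/s+o(1)$. Cauchy–Schwarz now gives
$$\frac{(r+o(d))^2}{|B|}\le\mathbb EX=\mathbb E[XY]+o(d)\le\frac rs+o(d).$$
Since $|B|\le d+o(d)$, we get $|B|=d+o(d)$ and $\mathbb E[Y(r-X)]=o(d)$.

Thus, with probability $1-o(1)$, the pair $(X/r,Y)$ is within $o(1)$ of $(0,0)$ or $(1,1)$. For almost every $C$, the circuits nearly equal to it on $B$ therefore contribute $\nu|_{C\cap B}$ to $\nu$, up to $o(1)$ in total variation. Choose $s$ such circuits that are nearly disjoint on $B$. Normalize their contributions and discard $o(d)$ rows. ∎

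A balanced probability measure $\lambda$ has *type $j$* if, for some $\rho\to0$,
$$\sum_K|\lambda(K)-1/r|\to0,$$
where the sum is over the $\rho$-clusters meeting $S_j$.

A set of rows *covers* a cluster if it contains a vector within $o(1)$ of it. An ear set is *adapted to $I\subseteq\{1,\dots,s\}$* if it has $|I|$ ears and covers all but $o(d)$ clusters of each $S_i$, $i\in I$.

**Lemma A.3 (extension).** Let $Z$ be adapted to $I$, with $|I|<k$, and let $\lambda$ have type $j\notin I$. In any decomposition of $\lambda$ into ears over $Z$, ears of total weight $1-o(1)$ meet all but $o(d)$ clusters of $S_j$.

*Proof.* If $I$ is empty, first add a circuit containing another block. We now have $i$ ears covering $i$ blocks, with $1\le i\le k$. Add $k-i$ ears greedily for the remaining blocks other than $j$.

By (A.7), those blocks contribute to (A.6) at most
$$r^2\max_{0\le\theta\le1}\theta\bigl(s-i-1-(k-i)\theta\bigr)+o(d^2)=(k-1)r^2+o(d^2).$$
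The covered blocks contribute $o(d^2)$ by (3.2). So block $j$ contributes at least $r^2-o(d^2)$.

By (A.2), the given decomposition has $\sum\alpha_En(E)\ge r-o(d)$. The claim follows because $\sum\alpha_E\le1$ and $n(E)\le r+o(d)$. ∎

In particular, an adapted set extends to any larger set $J$ of $k$ blocks. Under a mixture for such a set,
$$\operatorname{Var}f_b=r+o(d)\quad\text{for all but }o(d)\text{ rows }b\in\textstyle\bigcup_{j\notin J}S_j.\tag{A.10}$$
This follows from (A.6) and $\operatorname{Var}f_b\le\max_Pf_b\le1/\nu_b^j$.

### A.4 All rows of a cluster behave alike

Call a full family $\mathcal T=\bigcup_j\mathcal T_j$ *admissible* if each $\mathcal T_j$ consists of the clusters of $S_j$, up to $o(d)$ additions or deletions, and the following hold uniformly for $K\in\mathcal T_j$.

- There is a balanced probability measure $\lambda^j$ with $r\lambda^j(K)\to1$.
- $\max_P\phi_K=r+o(d)$.
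- For each $k$-set $J\ni j$, a random ear set adapted to $J$, with a law not depending on $K$, covers $K$ with probability $1-o(1)$.

An admissible family exists: fix one adapted set for each $J$, use (A.10), and discard $o(d)$ clusters. Enlarging $\rho$ preserves admissibility as long as $\rho\to0$. The first condition implies $\sum_{\mathcal T_j}\phi_K\le r+o(d)$ on $P$.

Let $\mathcal N$ be the set of rows outside $\bigcup\mathcal T$. For $Z$ adapted to a $k$-set $J$, let $\mathcal N_Z$ be $\mathcal N$ together with the uncovered clusters of the blocks in $J$.

If $y\in\varepsilon P$, the covered clusters contribute at most $\varepsilon^2+o(1)$ to (A.4) on $P_Z(y)$. So every vertex of this slice satisfies
$$\sum_{i\notin J}\sum_{K\in\mathcal T_i}\beta_x(K)^2+\Bigl|\sum_{a\in\mathcal N_Z}\beta_x(a)u_a\Bigr|^2\ge\frac k{s^2}-\varepsilon^2-o(1).\tag{A.11}$$

**Lemma A.4.** For an admissible family and every $x'\in P$,
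$$\frac1r\sum_{K\in\mathcal T_j}\phi_K(x')\ge1-s^2\beta_{x'}(\mathcal N)-o(1).$$

*Proof.* Fix $\varepsilon>0$ and $J\not\ni j$. Draw the random adapted set $Z$, then a $Z$-mixture at $\varepsilon x'$. We have $\mathbb E\beta_x(\mathcal N_Z)\le\varepsilon\beta_{x'}(\mathcal N)+o(1)$. Each block satisfies
$$\sum_{\mathcal T_i}\beta_x(K)^2\le\frac1{s^2r}\sum_{\mathcal T_i}\phi_K(x)+o(1)\le\frac1{s^2}+o(1).$$
Take expectations in (A.11) and use the concavity of $\phi_K$:
$$\frac1r\sum_{\mathcal T_j}\phi_K(\varepsilon x')\ge1-s^2\bigl(\varepsilon\beta_{x'}(\mathcal N)+\varepsilon^2\bigr)-o(1).$$
Now $\phi_K(\varepsilon x')=1-\varepsilon+\varepsilon\phi_K(x')$. Divide by $\varepsilon$, then let $\varepsilon\to0$ slowly. ∎

**Lemma A.5.** Let $\mathcal T$ be admissible. If a circuit $C$ has $\lambda^C(\bigcup\mathcal T)\to1$, then $\sum_{K\in\mathcal T_j}|\lambda^C(K)-1/r|\to0$ for some $j$.

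*Proof.* Under any $Z$-mixture, Lemma A.4 gives $\sum_{\mathcal T}(1-\mathbb E\phi_K)=o(d)$. If $Z$ meets $K$, then $\mathbb E|f_a-1|\le2(1-\mathbb E\phi_K)$ for every $a\in K$. So any measure with $\lambda(K)=O(1/d)$ satisfies
$$\sum_{K\text{ met by }Z}\ \sum_{a\in K}\lambda_a\mathbb E|f_a-1|=o(1).\tag{A.12}$$

Run the greedy construction again, now maximizing the number $\theta_id$ of newly met clusters. After $k$ steps, decompose $\frac1s\sum\lambda^j$ into ears. Apply the first inequality of (A.2) to the unmet clusters, using $\sum_{\mathcal T}\phi_K\le d+o(d)$ and
$$\sum_{a\text{ in unmet clusters}}\lambda_a^Ef_a\le1-\sum_{a\text{ in met clusters}}\lambda_a^E\bigl(1-|f_a-1|\bigr).$$
With (A.12), this gives (A.7) for $B'=B$ and $m=1$. As before, $\theta_1\to1/s$. Hence no circuit meets more than $r+o(d)$ clusters.

Also $\lambda^C(K)\le1/\max_P\phi_K=(1+o(1))/r$. So $\lambda^C$ is asymptotically uniform on $r+o(d)$ clusters. If $w_j$ is its mass on block $j$, it meets $rw_j+o(d)$ clusters there.

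For $i\ne j$, use Lemma A.3 to build a $k$-ear set adapted to some $J$ with $i\in J$ and $j\notin J$, meeting almost all of $\mathcal T_i$. Then (A.2), (A.10) and (A.12) give
$$rw_j\le(1-w_i)\,rw_j+o(d).$$
Thus $w_iw_j\to0$, and one block carries almost all the mass. ∎

## Appendix B. Rare rows and the proof of Theorem 5.1

Fix a circuit decomposition $\mu=\sum\alpha_C\lambda^C$. By Lemma A.5, circuits of total weight $1-o(1)$ have a type, uniformly. Call them *typical*.

Let $\mu^j$ be the contribution of the typical circuits of type $j$. Its mass is $R_j=1/s+o(1)$. Put $\beta_x^j(a)=\mu_a^jf_a(x)$. At every $x\in P$, this measure has mass exactly $R_j$, and $\beta_x-\sum_j\beta_x^j$ has mass $o(1)$.

**Random ears.** Given an ordered list of $k$ blocks, draw the first ear among the typical circuits of the first block. For each later block $j$, decompose $\mu^j$ over the current ear set, and draw among the ears meeting all but $o(d)$ clusters of $S_j$. All draws are proportional to weight. By Lemma A.3, we can choose the $o(d)$ thresholds successively so that the eligible ears have weight $R_j-o(1)$.

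After discarding $o(d)$ clusters, we have a family $\mathcal T$ that is admissible with $\lambda^j=\mu^j/R_j$ and with these random ears, in every order. For $K\in\mathcal T_j$ we have $\beta_x(K)=\beta_x^j(K)+o(1)$. A *rare set* consists of the rows outside $\bigcup\mathcal T$ together with $o(d)$ clusters of $\mathcal T$.

The next lemma shows that rare rows which can carry substantial mass can do so using one block only.

**Lemma B.1 (isolation).** Let $\mathcal N$ be rare, and let $\mathcal B\subseteq\mathcal N$ have $\max_P\beta_x(\mathcal B)$ bounded away from zero. For each $j$, let $Z^j$ be adapted to a $k$-set not containing $j$. Along a subsequence, there are $j$, a row $a\in\mathcal B$, and points $y\in o(1)P$ and $x\in P_{Z^j}(y)$ such that
$$|u_a|\to1,\qquad\sum_b\beta_x^j(b)\,|u_b-u_a|\to0,\qquad\beta_x^i(\mathcal N)\to0\quad(i\ne j).$$

*Proof.* Add to $\mathcal N$ the clusters that the sets $Z^j$ leave uncovered in their own blocks. Remove the clusters of $\mathcal N$ from $\mathcal T$. Put $t_i(x)=\beta_x^i(\mathcal N)$, $t=\sum t_i$, and
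$$p(x)=\Bigl(t_1(x),\dots,t_s(x),\ \sum_i\beta_x^i(\mathcal B)\Bigr).$$
Along a subsequence, $p(P)$ converges to a compact convex set containing $0$. Divide each nonzero point of this set by its value of $t$, and take the closure. The result is a compact convex set $\mathcal R$. It has an extreme point $p^\star$ with positive last coordinate.

*Step 1: only one of the first $s$ coordinates of $p^\star$ is nonzero.* Suppose coordinates $i\ne j$ are both positive. Choose $x'\in P$ so that $p(x')$ has a nonzero limit whose normalization is close to $p^\star$.

Draw a random ear set $Z$ for a list that starts with $j$ and omits $i$. Let $C$ be its first circuit. For a small fixed $\varepsilon$, draw a $Z$-mixture at $\varepsilon x'$.

Put $h=\beta_x(\mathcal N_Z)$ and $A=\{h\le\sqrt\varepsilon\}$. Since $\mathbb E[h\mid Z]\le\varepsilon+o(1)$, we have $\mathbb P(A\mid Z)\ge1/2$. In (A.11), block $i$ contributes at most $(R_i-t_i)^2+o(1)$. So $t_i/s\le h^2+\varepsilon^2+o(1)$, and
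$$\mathbb E[t_i;A]=O(\varepsilon^{3/2})+o(1).\tag{B.1}$$

Let $y_Z=\mathbb E[x\mid Z,A]$. It lies in the same slice, and $\phi_K(y_Z)\le2\phi_K(\varepsilon x')$. By Lemma A.4,
$$\begin{aligned}\sum_{a\in\mathcal N}\lambda_a^Cf_a(\varepsilon x')&\le1-\sum_{\mathcal T_j}\lambda^C(K)\phi_K(y_Z)\\&\le s^2t(y_Z)+2\sum_{\mathcal T_j}\bigl(1/r-\lambda^C(K)\bigr)_+\phi_K(\varepsilon x')+o(1).\end{aligned}$$
The last sum has expectation $o(1)$, because $r\lambda^C(K)$ is at most $1+o(1)$ and has mean $1+o(1)$. The left side has expectation $t_j(\varepsilon x')/R_j$. Hence
$$\mathbb E[t;A]\ge\varepsilon t_j(x')/(2s)-o(1).\tag{B.2}$$

Now $\varepsilon p(x')+o(1)=\mathbb E[p;A]+\mathbb E[p;A^c]$. Pass to the limit along the sequence and normalize. Then let $\varepsilon\to0$, and finally let the normalized limit of $p(x')$ tend to $p^\star$.

By (B.1) and (B.2), $p^\star$ is a convex combination of two points of $\mathcal R$, with positive weight on a point whose $i$th coordinate is zero. This contradicts extremality.

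*Step 2: concentration.* Let $j$ be the nonzero coordinate, and fix a small $\zeta>0$. Choose $x'$ as above, with normalized limit within $\zeta$ of $p^\star$. Put $\varepsilon=\zeta\lim t(x')$, and take a $Z^j$-mixture at $y=\varepsilon x'$.

Write $t'=t-t_j$ and $T=\sum_{b\in\mathcal N}\beta_x^j(b)u_b$, so that $|T|\le t_j\le R_j$. By (A.11),
$$t_j(R_j-|T|)\le R_j^2-(R_j-t_j)^2-|T|^2\le2t'+\varepsilon^2+o(1).$$
By the choice of $x'$ and $\varepsilon$, eventually
$$\mathbb E\bigl[t_j(R_j-|T|)+t'\bigr]\le O(\zeta)\,\mathbb E\beta_x^j(\mathcal B).$$

Some outcome with $\beta_x^j(\mathcal B)>0$ satisfies the same inequality without expectations. At that outcome, $t'=O(\zeta)$ and $|T|=R_j-O(\zeta)$. With $v=T/|T|$, it follows that
$$\sum_{b\in\mathcal N}\beta_x^j(b)\bigl(1-\langle u_b,v\rangle\bigr)\le R_j-|T|\le O(\zeta)\,\beta_x^j(\mathcal B).$$
So $\beta_x^j$ concentrates near $v$, and some $a\in\mathcal B$ has $\langle u_a,v\rangle=1-O(\zeta)$. Let $\zeta\to0$ slowly. ∎

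**Proof of Theorem 5.1.**

*Atoms and part (1).* For fixed $\rho<1/10$, call a $\rho$-cluster $K$ an *atom of block $j$* if
$$M\mu^j(K)\ge1-\rho\qquad\text{and}\qquad\max_P\beta_x^j(K)\ge(1-\rho)/s.$$
The block is unique by Lemma 3.2. Eventually, the clusters of $\mathcal T_j$ lie in distinct atoms of block $j$.

Let $\mathcal B$ be the set of rows outside all atoms, and suppose $\max_P\beta_x(\mathcal B)\not\to0$. Take $j,a,x$ from Lemma B.1, and let $K$ be the $\rho$-cluster of $a$.

Since $K$ is not an atom, it contains no cluster of $\mathcal T$. Lemma 3.2, with a parameter tending to zero, gives $\langle u_a,u_b\rangle\le o(1)$ on $\bigcup\mathcal T$. Hence $\langle x,u_a\rangle\le1/s+o(1)$.

An $o(1)$-ball about $u_a$ has $\beta_x^j$-mass $1/s-o(1)$, and $f_b(x)\le M(1/s+o(1))$ on it. Thus $M\mu^j(K)\ge1-o(1)$, so $K$ is an atom after all. This is a contradiction.

Letting $\rho\to0$ slowly gives a full family satisfying (1). It has $n_j=r+o(d)$, since it contains $\mathcal T_j$ and $\mu^j$ has mass $R_j$.

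Now apply Lemma B.1 with $\mathcal B=K\in\mathcal A_j$. The resulting block is $j$, since $\beta_x^i(K)=o(1)$ for $i\ne j$. Using (1), we obtain:

> $(\ast)$ Let $K\in\mathcal A_j$, let $\mathcal N\supseteq K$ be rare, and let $Z$ be adapted to a $k$-set not containing $j$. Then there are $y\in o(1)P$ and $x\in P_Z(y)$ with $\beta_x^j(K)\to1/s$ and $\beta_x(\mathcal N\setminus K)\to0$.

*Coverage.* Fix a history of fewer than $k$ random ears that has not used block $j$. Extend it to a set $Z$ as in $(\ast)$. Let $\sum\alpha_E\lambda^E$ be the decomposition of $\mu^j$ over the history. Since $f_a(y)\ge1-o(1)$ for all $a$,
$$o(1)=R_j-\beta_x^j(K)\ge(1-o(1))\sum_{E\cap K=\emptyset}\alpha_E.$$
So the next ear for block $j$ meets $K$ with probability $1-o(1)$. In particular, the atoms form an admissible family.

*Parts (4) and (5).* Suppose $\sum\lambda_a^Ce_a\to0$. After enlarging the cluster radius, Lemma A.5 shows that $C$ has some type $i$.

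Suppose $C$ contains a member $a$ of an atom $K\in\mathcal A_j$ with $j\ne i$. Extend $C$ to an adapted set omitting $j$, and apply $(\ast)$. Then $\langle x,u_K\rangle\to1/s$, whereas $\langle x,u_a\rangle=\langle y,u_a\rangle\to0$. This contradicts $|u_a-u_K|\le\delta$, and (4) follows.

The same argument shows that typical circuits of type $j$ contain no member of another block. The same is then true of all ears drawn from $\mu^j$. Their mean is at most $\mu^j/(R_j-o(1))\le2s\mu$. Together with coverage, this proves (5).

*Part (2).* The first estimate follows from (1), admissibility and Lemma A.4. The second holds because $\beta_x^j$ lies on $\mathcal A_j$, up to mass $o(1)$.

*Part (3).* If $\sum n_j>d+s$, there is a vector $(z_K)$ with $\max|z_K|=1$ such that
$$\sum_Kz_K\sum_{a\in K}\mu_au_a=0,\qquad\sum_{K\in\mathcal A_j}z_K\mu(K)=0\quad\text{for all }j.$$
Then $\sum_Kz_K\beta_x(K)=0$ on $P$.

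Multiplying $\mu$ by $1+z_K$ on each atom gives a balanced probability measure with mass $1-o(1)$ on the atoms. Apply Lemma A.5 to its circuits. Up to $o(1)$ in total variation, the measure is uniform over the atoms of each block. Since $z$ has mean zero in each block, $\sum\mu(K)|z_K|\to0$.

Choose a rare set outside which $|z_K|=o(1)$, and apply $(\ast)$ to an atom with $|z_K|=1$. This gives $|\sum_Kz_K\beta_x(K)|\to1/s$, a contradiction. ∎

## Appendix C. The exact count and the proof of Theorem 4.1

**Lemma C.1 (signs).** Fix $m$. Let $v_0,\dots,v_m$ be the vectors $u_K$ of distinct atoms. For $u_a\ne v_0$, put $w=(u_a-v_0)/|u_a-v_0|$. If $\langle w,v_0\rangle\le0$, then
$$\langle w,v_0\rangle\le-1/\sqrt2+o(1),\qquad\sum_{i=0}^m\langle w,v_i\rangle\le o(1).$$

*Proof.* Pass to a limiting Gram matrix, in which the $v_i$ are orthonormal. Let $b_l=\sum_{i\le l}\langle w,v_i\rangle$. Let $c_l$ be the norm of the component of $w$ orthogonal to $v_0,\dots,v_l$.

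If $c_l>0$, the space $\operatorname{aff}\{v_0,\dots,v_l\}+\mathbb Rw$ has inverse squared distance $l+1+b_l^2/c_l^2$ from the origin. So (3.1) gives $|b_l|\ge c_l$, which also holds when $c_l=0$.

The case $l=0$ is the first claim. If $b_l\le0$, then $b_l\le-c_l\le-|\langle w,v_{l+1}\rangle|$, so $b_{l+1}\le0$. Induction gives the second claim. ∎

### C.1 The random selection

By Theorem 5.1(3),
$$\Lambda:=k\Big/\sum_j\frac1{n_j-1}\le\gamma_d\le V.$$
The numbers $p_j=\Lambda/(n_j-1)$ tend to $1/2$ and sum to $k$. We can therefore choose a random $k$-set $J$, with asymptotically uniform law, such that $\mathbb P(j\notin J)=p_j$ exactly.

Order $J$ uniformly at random, and draw the ears $E^j$, $j\in J$, of Theorem 5.1(5). Let $Z$ be their union, and let $x$ be a $Z$-mixture. Every outcome has $L(x)\ge1+V$.

Put $\bar r=\max_K\max_Pf_K=r+o(d)$, and define
$$G_j=\begin{cases}1,&j\in J,\\[2pt]\min\{\bar r,\ \sum_{K\in\mathcal A_j}f_K(x)\},&j\notin J.\end{cases}$$
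For $j\notin J$ we have $G_j=r+o(d)$ by Theorem 5.1(2), and $G_j\ge f_K$ for all $K\in\mathcal A_j$. Since $\mathbb E[f_K\mid Z]=1$, we have the exact bound
$$\mathbb EG_j\le1-p_j+p_jn_j=1+\Lambda.$$

In each circuit $C$ of the decomposition of $\mu$, give every row a label $j(a,C)$, as follows.

- If the members of $C$ belong to at most one block, use one label for all its rows, equal to that block if there is one.
- Otherwise call $C$ *mixed*. Label its members by their blocks and its outliers arbitrarily.

Define the comparison loss
$$\widetilde L=\sum_C\alpha_C\sum_a\lambda_a^Cf_aG_{j(a,C)}.$$
For an unmixed circuit, the inner sum is exactly one $G_j$. For a mixed circuit, it has mean $1+\Lambda+o(d)$. Mixed circuits have total weight $O(\sum\mu_ae_a)$ by Theorem 5.1(4). Therefore
$$\mathbb E\widetilde L\le1+\Lambda+o(d)\sum_a\mu_ae_a.\tag{C.1}$$
Parts (1) and (2) of that theorem also give $\widetilde L=1+\Lambda+o(d)$ at every outcome.

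For an ear $E$, let $e_K(E)$ be the least defect in $E\cap\hat K$, or $1$ if this set is empty. Given the earlier choices, let $\bar e_K$ be its mean for the next ear of the block of $K$.

Choose $\tau\to0$ so slowly that, uniformly,
$$\frac1d,\qquad\bar e_K,\qquad\sum_a\beta_x(a)e_a,\qquad\frac{|\widetilde L-1-\Lambda|}d\qquad\text{are all }o(\tau).\tag{C.2}$$
Put
$$h=\sum_{j\in J}\sum_{K\in\mathcal A_j}\beta_x(\hat K)\,e_K(E^j),\qquad U=\mathbb Eh,\qquad\mathcal G=\{h\le\tau\}.$$
Then $\mathbb P(\mathcal G^c)\le U/\tau=o(1)$. So any error of size $o(\tau)\mathbb P(\mathcal G^c)$ is $o(U)$.

For $j\in J$ and $K\in\mathcal A_j$, (A.3) gives $\beta_x(K)\le e_K(E^j)+o(1)$. On $\mathcal G$, the squares of these masses therefore sum to $o(1)$. Hence, on $\mathcal G$,
$$x=\sum_{j\notin J}\sum_{K\in\mathcal A_j}\beta_x(K)u_K+o(1),\qquad f_K=o(d)\text{ in the blocks of }J.\tag{C.3}$$

In a block outside $J$, call a member of $K$ *light* if $f_K\le2r/3$. At most one atom per block has members that are not light. The total defect is
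$$W=\sum_a\mu_ae_a+\mathbb E[\beta_x(\text{light members});\mathcal G].$$
We will show that the selection gains a constant multiple of $dW$ over the comparison loss, while all errors are $o(d)W$.

### C.2 Three estimates

**Imperfect ears: $U=O(W)$.** Condition on a history of fewer than $k$ ears that has not used $j$. Let $E$ be an independent draw of the next ear for $j$.

Every continuation of the history satisfies $\sum\lambda_a^Ef_a(x)=1$. If $j\notin J$, each row of $E$ is an outlier, a light member, or a member of the one atom that is not light. Hence
$$\sum_{K\in\mathcal A_j}\beta_x(\hat K)e_K(E)\le\beta_x(\text{light members})+\sum_a\lambda_a^Ef_a(x)\bigl(e_a+\mathbf 1_{a\text{ light}}\bigr).$$
On $\mathcal G$, average this over $E$ using $\mathbb E\lambda^E\le2s\mu$. On $\mathcal G^c$, bound the average of the left side by $o(\tau)$.

Given the history, the event $j\notin J$ has probability at least $1/3$, and $x$ has mean zero on it. So the two bounds control $\sum_{\mathcal A_j}\mu(\hat K)\bar e_K$. Average over histories, and sum over positions and blocks. This gives $U\le O(W)+o(U)$, so $U=O(W)$.

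**Members.** Let $a\in\hat K$ with $K\in\mathcal A_j$. If $e_a>0$, let $w=(u_a-u_K)/e_a$, and put
$$g=-\langle w,u_K\rangle,\qquad g_i=\max_{K'\in\mathcal A_i}\langle w,u_{K'}\rangle_+,\qquad\kappa=g-\sum_{i\notin J,\ i\ne j}g_i.$$
If $e_a=0$, the terms involving $w$ below vanish.

The vector $u_K$ is longest in $\hat K$, so Lemma C.1 applies. It gives $g\ge1/\sqrt2-o(1)$ and $\sum_{i\ne j}g_i\le g+o(1)$. Eventually $\mathbb P(i,j\notin J)\le1/4$ for $i\ne j$. Thus $-o(1)\le\kappa\le1$, and $\mathbb E[\kappa;j\notin J]\ge g/4-o(1)\ge0.17$.

On $\mathcal G$ with $j\notin J$, (C.3) gives
$$\langle x,w\rangle\le-\kappa/s+2\bigl(1/s-\beta_x(K)\bigr)+o(1).$$
Also $M(1/s-\beta_x(K))=G_j-f_K+o(d)$. Since $f_a-f_K=Me_a\langle x,w\rangle$,
$$G_j-f_a\ge(1-2e_a)(G_j-f_K)+re_a(\kappa-o(1))\ge\frac r4\mathbf 1_{a\text{ light}}+re_a(\kappa-o(1)).$$
Multiply by $f_a$ and average:
$$\mathbb E[f_a(G_j-f_a);\mathcal G,j\notin J]\ge\frac r4\mathbb E[f_a;\mathcal G,a\text{ light}]+\frac{re_a}6-re_a\mathbb E[f_a;\mathcal G^c].\tag{C.4}$$

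Now let $j\in J$. The quantity $\mathbb E[(f_K-1)^2;\mathcal G\mid Z]$ is $o(d)$ by (C.3), and at most $Me_K(E^j)^2$ by (3.2). Taking the geometric mean bounds it by $o(d)e_K(E^j)$.

Write $f_a(1-f_a)=-(f_a-1)^2+(1-f_a)$. Using (3.2) and $2Me_a^2\le re_a/12$, we get
$$\mathbb E[f_a(1-f_a);\mathcal G,j\in J]\ge-\frac{re_a}{12}-o(d)\,\mathbb E[e_K(E^j);j\in J]-\mathbb P(\mathcal G^c).\tag{C.5}$$

**Outliers.** Let $a$ be an outlier, and put $\theta_K=\langle u_a,u_K\rangle$. Lemma 3.2 gives $\theta_K\le1-\delta/2$. By Lemma C.1, any bounded number of the $\theta_K$ sum to at most $1+o(1)$.

So the set $\mathcal L$ of atoms with $\theta_K\ge\delta/(32s)$ has bounded size, and $\sum_{\mathcal L}\theta_K\le1+o(1)$. Let $Y=\sum\theta_Kf_K$, summed over the atoms of $\mathcal L$ in blocks outside $J$.

On $\mathcal G$, (C.3) gives $f_a\le Y+\delta r/32+o(d)$. Since $\mathbb E(f_a+Y)\le2+o(1)$,
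$$\mathbb E[f_a^2;\mathcal G]\le\mathbb EY^2+\delta r/16+o(d).$$

Let $\theta^i$ be the largest $\theta_K$ in $\mathcal L\cap\mathcal A_i$, or $0$ if there is none. Then $Y\le r\sum_{i\notin J}\theta^i+o(d)$. Consequently,
$$\mathbb EY^2\le r\sum_j\sum_{K\in\mathcal L\cap\mathcal A_j}\theta_K\Bigl(\frac{\theta^j}2+\frac{1-\theta^j}4\Bigr)+o(d)\le r\Bigl(\frac12-\frac\delta8\Bigr)+o(d).$$
For any label $j$, we have $\mathbb E[f_aG_j]=r/2+o(d)$. Therefore
$$\mathbb E[f_a(G_j-f_a);\mathcal G]\ge\delta r/20-2r\,\mathbb E[f_a;\mathcal G^c].\tag{C.6}$$

### C.3 Conclusion

Sum (C.4)–(C.6) with weights $\alpha_C\lambda_a^C$. By (C.2), the terms involving $\mathcal G^c$ total $o(d)U$. So do the terms involving $e_K(E^j)$. Since $U=O(W)$, there is $c'>0$ such that eventually
$$\mathbb E[\widetilde L-L;\mathcal G]\ge c'dW.$$
On the other hand, (C.1), (C.2) and $L\ge1+V$ give
$$\mathbb E[\widetilde L-L;\mathcal G]\le-(V-\Lambda)\,\mathbb P(\mathcal G)+o(d)W.$$
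Hence, eventually, $W=0$ and $V=\Lambda=\gamma_d$.

Since $W=0$, every $u_a$ is one of the vectors $u_K$, and no circuit is mixed. The $n_j$ vectors of block $j$ therefore have a strictly positive dependence, so they span at most $n_j-1$ dimensions.

Together the blocks span $\mathbb R^d$, and $\sum(n_j-1)\le d$. So their spans are independent, and each block is a circuit. Their second-moment matrices are positive semidefinite, sum to $I/M$, and have ranks summing to $d$. This forces the spans to be orthogonal. Finally, $\Lambda=\gamma_d$ forces the dimensions to differ by at most one.

Thus all late terms of the sequence satisfy the conclusion of Theorem 4.1, and no sequence of counterexamples exists. ∎
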